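# Global Controllability Assessment of Aerial Manipulators with Reorienting Arms: An Exact Lift Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an aerial manipulator with bounded, one-way rotors can be steered between any two states. The number, placement and tilt of the rotors are arbitrary, and the vehicle need not be able to hover. The model is a rigid multibody with frictionless revolute joints that have no stops, and its only aerodynamic loads are rotor thrusts and drag moments. We assume that the arm can reorient the vehicle in free fall. This holds for every arm with two consecutive non-parallel joint axes, except possibly at finitely many arm-to-base mass ratios. Such a vehicle is globally controllable under some finite joint torque limit if and only if its weight is less than $\min_\lambda\max|a-\lambda b|$, where the maximum runs over the available rotor forces $a$ and their moments $b$. In particular, one rotor can suffice. For unlimited joint torques and rotor accelerations, we also find every reachable set up to its boundary. Finally, a balanced multirotor with a centrally mounted planar two-link arm is globally controllable, under any positive torque limit, exactly when its total thrust exceeds its weight.

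**Keywords:** Controllability; Geometric Mechanics; Unilateral Inputs; Reachable Sets; Aerial Manipulation.

## 1. Introduction

An aerial manipulator is driven by two kinds of actuators. Its rotors change the total momentum, but each pushes one way and saturates. Its joints act both ways, but cannot change the total momentum. A designer needs to know which combinations of the two give a controllable vehicle.

Wei, Burkhardt and Burdick (2021) raised this question. They studied small-time local controllability at hover for a planar two-link arm carried by at least four parallel rotors, and pointed to tilted and asymmetric layouts as further cases. Welde et al. (2021) and Wei, Hårderup and Burdick (2021) proved differential flatness for general arms, taking the thrust and all three moments as inputs. For rigid multirotors, one-way thrust has been treated through the linearization (Du et al. (2015)), local attitude controllability (Saied et al. (2017)) and static hover conditions (Michieletto et al. (2018)). Mueller and D'Andrea (2016) obtain flight with as few as one rotor by letting the vehicle spin and giving up control of its heading. These results are local, or concern part of the state, or assume full moment authority.

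We give a necessary and sufficient condition for global controllability of the full state. Let $a$ and $b$ be the rotor force and the rotor moment about the center of mass. They depend on the joint angles $\eta$ and the rotor speeds $\Omega$. Define the **lift capacity**

$$\Lambda=\min_{\lambda\in\mathbb R}\ \max_{\eta,\Omega}\ |a(\eta,\Omega)-\lambda\, b(\eta,\Omega)|. \tag{1}$$

Consider the ideal model of Section 2, with an arm that can reorient the vehicle in free fall. Theorem 8 shows that the vehicle is globally controllable under some finite joint torque limit **if and only if** $mg<\Lambda$. A limit of order $(\Lambda-mg)^{-6}$ suffices, for any fixed limit on rotor acceleration. For a single rotor the criterion reads

$$mg<\frac{\bar f\,d}{\sqrt{d^2+\kappa^2}},$$

where $\bar f$ is the maximal thrust, $\kappa$ is the ratio of drag moment to thrust, and $d$ is the largest distance from the center of mass to the rotor axis. Such a vehicle has no equilibrium, so no test at hover could certify it.

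Several ingredients are classical. Reorientation by shape change is the falling cat effect (Montgomery (1993); Walsh and Sastry (1995)). Recurrence was used for controllability by Bonnard (1981), and for spacecraft by Crouch (1984) and Lian et al. (1994). Caillau et al. (2024) handle one-sided controls under a periodic drift by convexifying transported control directions. Overcoming a drift by fast bracket motions goes back to Haynes and Hermes (1970), and we pass from approximate to exact steering by a fixed point argument in the spirit of Agrachev and Sarychev (2005). These tools do not apply directly under uniform gravity, where the drift is not recurrent and a thrust threshold appears. The contribution here is to identify that threshold and to approach it with bounded inputs.

**Paper Outline.** Section 2 specifies the vehicles. Section 3 recalls the mechanical connection and two controllability theorems. Section 4 derives the equations of motion and shows which arms reorient. Section 5 proves the controllability results, and Section 6 discusses their limits.

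## 2. Systems Description

**Definition:** An **Aerial Manipulator (AM)** is a system with the following properties.

- A rigid base and $n\ge1$ rigid links are joined in a tree by frictionless revolute joints without stops. The joint angles are $\eta\in\mathbb T^n$, and the joint torques satisfy $|\tau|\le\bar\tau$.
- There are $\ell\ge1$ rotors. Each is an axisymmetric body that spins about an axis fixed in the base or in a link. The speeds $\Omega$ lie in $\mathcal B=\prod_i[0,\bar\Omega_i]$, with $0<\bar\Omega_i<\infty$.
- Rotor $i$ produces a thrust $c_i\Omega_i^2$ along its axis and a drag moment $\kappa_ic_i\Omega_i^2$ about it, where $c_i>0$ and $\kappa_i\ne0$.
- As in Wei, Burkhardt and Burdick (2021), the rotor input is $u=\dot\Omega$. It satisfies $|u|\le\bar u$.
- Each body has positive mass and positive definite inertia. Gravity $g>0$ is uniform, and there are no other loads.

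Inputs are bounded measurable functions. The limits $\bar\tau,\bar u$ lie in $(0,\infty]$, where $\infty$ means that no limit is fixed in advance. Thrusts are always bounded.

**Definition:** An AM is **planar two-link** if the following hold.

- All rotors are on the base and push along the body axis $e_3$.
- The shoulder is at the center of mass of the base with its rotors, and $e_2$ is a principal axis of that body.
- The links are two uniform cylinders, joined end to end in the $e_1e_3$-plane by joints parallel to $e_2$.

It is **balanced** if, at full speed, the rotor moments about the shoulder sum to zero.

The vehicles of Wei, Burkhardt and Burdick (2021), with a symmetric base and equal speed limits, are balanced. They remain planar two-link if some, but not all, rotors fail and lock.

Let $m$ be the total mass. In the inertial frame, let $x$ be the center of mass, $p$ the linear momentum, and $L$ the angular momentum about $x$. The base attitude is $R\in SO(3)$, with $\dot R=RS(\omega)$ and $S(\omega)v=\omega\times v$. We call $q=(R,\eta)\in P=SO(3)\times\mathbb T^n$ the **posture**. The full state is $(x,p,L,q,\dot\eta,\Omega)$.

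## 3. Preliminaries

### 3.1 Lagrangian Reduction and Reconstruction

The body angular momentum $\Pi=R^TL$ is linear in the velocities:

$$\Pi=I(\eta)\big(\omega+A(\eta)\dot\eta\big)+H(\eta)\Omega .$$

Here $I$ is the locked inertia about the center of mass, and $A$, with columns $A_j$, is the mechanical connection. Column $H_i$ is a nonzero vector along the axis of rotor $i$. All coefficients are analytic. Solving for $\omega$ gives the reconstruction equation

$$\dot q=\sum_{j=1}^n\dot\eta_jX_j(q)+Y(q,L,\Omega), \tag{2}$$

where $X_j=(-RS(A_j),\partial/\partial\eta_j)$ and $Y=(RS(I^{-1}(\Pi-H\Omega)),0)$.

For $F:\mathbb T^n\to\mathbb R^3$, let $V_F=(RS(F),0)$. With $[X,X']=DX'\,X-DX\,X'$ and $\partial_j=\partial/\partial\eta_j$, we have

$$[X_1,X_2]=V_{\partial_2A_1-\partial_1A_2+A_1\times A_2},\quad [X_j,V_F]=V_{\partial_jF-A_j\times F},\quad [V_F,V_{F'}]=V_{F\times F'}. \tag{3}$$

### 3.2 Nonlinear Control Theory Review

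**Definition:** A system is **globally controllable** if admissible inputs steer any state exactly to any other in finite time.

Vector fields satisfy the Lie algebra rank condition (LARC) at a point if they and their iterated brackets span the tangent space there. This span is unchanged if we allow smooth functions as coefficients. For analytic fields its dimension is constant along orbits (Nagano (1966)).

**Theorem 1** (Chow (1939); Krener (1974)). *Let $X_1,\dots,X_n$ satisfy the LARC on a connected manifold, and let $q^a,q^b$ be two points. Then some composition of flows $s\mapsto e^{s_kX_{j_k}}\circ\cdots\circ e^{s_1X_{j_1}}(q^a)$ is a submersion at a point $s$ where its value is $q^b$.*

Krener's construction gives a submersion from $q^a$ to some point, and Chow's theorem continues it to $q^b$.

**Theorem 2** (Bonnard (1981); Jurdjevic (1997), Ch. 4, Thm. 5). *A smooth control-affine system on a connected manifold is globally controllable if its drift is complete and has a dense set of recurrent points, its drift and input fields satisfy the LARC everywhere, and its input set is a neighborhood of zero.*

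**Definition:** The arm is **reorienting** if the fields $X_j$ in (2) satisfy the LARC at some posture.

They then satisfy it at every posture, because they are invariant under $R\mapsto QR$ for $Q\in SO(3)$, and each orbit meets every shape $\eta$.

## 4. System Dynamics

### 4.1 Non-Conservative Forces and Moments

In the base frame, let $\nu_i(\eta)$ be the unit thrust direction of rotor $i$, and let $r_i(\eta)$ point from the center of mass to its hub. Put

$$a_i=c_i\nu_i,\qquad b_i=c_i(r_i\times\nu_i+\kappa_i\nu_i),\qquad a=\sum_i\Omega_i^2a_i,\qquad b=\sum_i\Omega_i^2b_i .$$

Since $\kappa_i\neq0$, no $b_i$ ever vanishes. The inertial wrench is $w(q,\Omega)=(Ra,Rb)$.

### 4.2 Reduced Dynamics

The kinetic energy is $|p|^2/2m+\mathcal K$, where $\mathcal K$ is a positive definite quadratic form in $(\omega,\dot\eta,\Omega)$ with coefficients depending on $\eta$. The potential energy is $mg\,e_3\cdot x$. The momentum equations are therefore

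$$\dot x=p/m,\qquad \dot p=Ra-mge_3,\qquad \dot L=Rb. \tag{4}$$

Gravity does not enter Lagrange's equations for $\eta$. Eliminating $\omega$ and $\dot\omega$ from them by means of (2) and $\dot\Pi=\Pi\times\omega+b$ gives

$$\mathcal M(\eta)\ddot\eta=\tau+\mathcal C(\eta;\dot\eta,\Pi,\Omega)+G(\eta)u,\qquad \dot\Omega=u. \tag{5}$$

The matrix $\mathcal M$ is a Schur complement of the locked-rotor mass matrix, so it is positive definite. The term $\mathcal C$ collects the Coriolis and rotor loads, and is homogeneous quadratic in $(\dot\eta,\Pi,\Omega)$.

Solutions do not escape in finite time, forward or backward. Indeed, gyroscopic forces do no work, so $\mathcal K_0=\mathcal K|_{\Omega=0}$ satisfies $|\dot{\mathcal K}_0|\le\mathrm{const}\cdot\sqrt{\mathcal K_0}$ under bounded inputs.

The variables $z=(L,q,\dot\eta,\Omega)$ form a closed **internal system** that does not involve $g$. It has two symmetries.

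- **Rotation.** The map $(L,R)\mapsto(QL,QR)$ preserves solutions.
- **Slowing.** For $s\in(0,1]$, the curve $(sL,q,s\dot\eta,s\Omega)(st)$ is a solution with the admissible inputs $s^2(\tau,u)(st)$.

A **rest state** has $L=0$, $\dot\eta=0$ and $\Omega=0$. The internal system can wait there, while the vehicle falls freely.

### 4.3 Reorienting Arms

**Proposition 3.** *Suppose two consecutive joints have non-parallel axes. Multiply the masses and inertias of all links, and of the rotors they carry, by $\epsilon>0$. Then the arm is reorienting for all but finitely many $\epsilon$.*

**Proof.** Call the proximal joint 1 and the distal joint 2, and freeze the others. Write $[X_1,X_2]=V_F$. By (3), the arm is reorienting if

$$\Delta=F\times(\partial_1F-A_1\times F)\ne0$$

at some shape. At each shape $\Delta$ is rational in $\epsilon$, so it suffices to find a shape where it does not vanish identically in $\epsilon$.

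Place the origin at the center of mass of the base with its rotors, and let $I_0$ be the inertia of that body. Let $s(\eta)$ be the position of a material point of the arm, and let $\mu$ be the unscaled mass distribution. The total center of mass is $O(\epsilon)$, so

$$A_j=\epsilon I_0^{-1}\!\int s\times\partial_js\,d\mu+O(\epsilon^2),\qquad F=-2\epsilon I_0^{-1}\Gamma+O(\epsilon^2),\qquad \Gamma=\int\partial_1s\times\partial_2s\,d\mu .$$

Let $k_1,k_2$ be the unit joint axes. Only points beyond joint 2 contribute to $\Gamma$. Joint 1 rotates them rigidly, together with axis 2, so $\partial_1\Gamma=k_1\times\Gamma$.

Let $\varrho$ be the perpendicular offset of such a point from axis 2. Then $\partial_2s=k_2\times\varrho$, while $\partial_1s$ is $k_1\times\varrho$ plus a term independent of $\eta_2$. Averaging over $\eta_2$ removes the terms linear in $\varrho$. The remaining term is

$$(k_1\times\varrho)\times(k_2\times\varrho)=\big(\varrho\cdot(k_1\times k_2)\big)\varrho ,$$

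whose average is $\frac12|\varrho|^2k_1\times k_2$. The average of $\Gamma$ is thus a positive multiple of $k_1\times k_2$. Hence $k_1\times\Gamma\neq0$ at some shape. There $\Gamma$ and $\partial_1\Gamma$ are independent, and

$$\Delta=4\epsilon^2\,I_0^{-1}\Gamma\times I_0^{-1}\partial_1\Gamma+O(\epsilon^3)$$

has a nonzero leading term. ∎

## 5. Nonlinear Controllability Assessment

### 5.1 Lift Condition

The function minimized in (1) is convex in $\lambda$ and tends to infinity with $|\lambda|$, so the minimum is attained. For a minimizer $\lambda$, (4) gives

$$\frac{d}{dt}\,e_3\cdot(p-\lambda L)\le\Lambda-mg. \tag{6}$$

If $mg\ge\Lambda$, this momentum of a vertical screw motion can never increase. The next lemma shows that otherwise no nonzero linear function of $(p,L)$ is monotone.

For $O\subset P$, let $C_O$ be the convex hull of $w(O\times\mathcal B)$. For a nonempty $U\subset\mathbb T^n$, define $\Lambda(U)$ as in (1), with a supremum over $\eta\in U$.

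**Lemma 4.** *Let $O=SO(3)\times U$ and $W\ge0$. Then $(We_3,0)\in\operatorname{int}C_O$ if and only if $W<\Lambda(U)$.*

**Proof.** If $W\ge\Lambda(U)$ and $\lambda$ is a minimizer, the covector $(e_3,-\lambda e_3)$ is at most $W$ on $C_O$. So the point is not interior.

Now let $W<\Lambda(U)$, and let $h$ be the support function of $C_O$. If the point is not interior, some $(\alpha,\beta)\ne0$ has $h(\alpha,\beta)\le W\alpha_3$. The function $h$ is convex and invariant under simultaneous rotation of $\alpha$ and $\beta$. Averaging over rotations about a unit vector $e$ gives

$$\Lambda(U)\,|\alpha\cdot e|\ \le\ \sup_{\eta\in U,\Omega}\big|(\alpha\cdot e)a+(\beta\cdot e)b\big|\ =\ h\big((\alpha\cdot e)e,(\beta\cdot e)e\big)\ \le\ W\alpha_3 .$$

Taking $e=e_3$ gives $\alpha_3=0$. The right side is then zero for every $e$, so $\alpha=0$. Since $b\not\equiv0$, also $\beta=0$, a contradiction. ∎

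### 5.2 Reduction to the Internal System

**Definition:** A **loop** is an admissible internal trajectory with $z(T)=z(0)$ and $T>0$. Its impulse is $J=\int_0^TRa\,dt$, and its mean force is $J/T$. With $\bar u$ fixed, the **sustained lift** $\Lambda_{\bar\tau}$ is the supremum of $|J|/T$ over all loops.

On a loop $\int Rb\,dt=0$, so $J=\int R(a-\lambda b)\,dt$ for every $\lambda$. Hence

$$\Lambda_{\bar\tau}\le\Lambda. \tag{7}$$

**Theorem 5.** *An AM is globally controllable if and only if its internal system is globally controllable and $mg<\Lambda_{\bar\tau}$.*

**Proof.** Internal controllability is clearly necessary. A controllable AM can also increase $e_3\cdot p$ and return to the same internal state. This is a loop with $e_3\cdot J>mgT$, so the second condition is necessary too.

*Step 1: three loops.* Assume both conditions, and fix a rest state $z_*$. Take a loop whose mean force has norm greater than $mg$. Rotate it in three ways, so that the mean forces make the same small angle with $e_3$ and are $120^\circ$ apart in azimuth. These forces are independent, and $mge_3$ is a positive combination of them with coefficient sum less than one.

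Travel from $z_*$ to a rotated loop, repeat it many times, and return. The result is a loop at $z_*$ with nearly the same mean force. We obtain three loops at $z_*$, with durations $T_i$ and independent impulses $J_i$, such that

$$mge_3=\sum\gamma_iJ_i,\qquad\gamma_i>0,\qquad\sum\gamma_iT_i<1 .$$

*Step 2: a block of fixed duration.* Slowing loop $i$ by $s$ gives a loop at $z_*$ with duration $T_i/s$ and impulse $sJ_i$. For large $T$, put $N_i=\lfloor\gamma_iT\rfloor+1$ and $s_i=\gamma_iT/N_i<1$. Then

$$\sum N_iT_i/s_i=T\sum\gamma_iT_i+O(1)<T .$$

Run each loop $N_i$ times, slowed by $s_i$, and wait at $z_*$ until time $T$. The total impulse is $mgTe_3$. Now fix $T$ and the $N_i$, and vary the $s_i$ slightly. For every $\zeta$ in a ball about zero, we get a loop of duration $T$ that acts by

$$(x,p)\mapsto\big(x+Tp/m+\chi(\zeta),\ p+\zeta\big),$$

with $\chi$ continuous. Call it a block.

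*Step 3: exact translation.* Let $(x_0,p_0)$ and $(x_1,p_1)$ be given, and put $\bar p=-m\chi(0)/T$. Fix a large $N_0$. For $|\xi|\le1$, use $N_0$ equal blocks to bring $p$ from $p_0$ to $\bar p+\xi$. Follow them by $N$ blocks with $\zeta=0$, and by $N_0$ equal blocks that bring $p$ to $p_1$. The final position is $NT\xi/m+\chi_1(\xi)$, where $\chi_1$ is continuous and independent of $N$. For large $N$, the map

$$\xi\mapsto m\big(x_1-\chi_1(\xi)\big)/(NT)$$

sends the unit ball into itself. By Brouwer's theorem it has a fixed point, at which the final position is $x_1$.

So any two states over $z_*$ can be joined. By internal controllability, every state can be steered to a state over $z_*$, and can be reached from one. ∎

### 5.3 Controllability of the Internal System

**Theorem 6.** *Let the arm be reorienting, or let the AM be planar two-link. For all $\bar\tau,\bar u>0$, the internal system is globally controllable. If some rotor axis misses the center of mass at some shape, then $\Lambda_{\bar\tau}>0$.*

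**Proof.** We may take both limits finite. For $L\ne0$, let $Z_L$ be the set of internal states with momentum $L$ and $\Omega=0$. In the planar case, delete the states with $\Pi\parallel e_2$. In that case $A_j=\sigma_j(\eta)e_2$, and $e_2$ is an eigenvector of $I(\eta)$. The deleted set is therefore invariant under all joint motions, and it has codimension two. So in both cases $Z_L$ is a connected manifold that is invariant when $u=0$.

*Step 1: the joints control $Z_L$.* We apply Theorem 2. With $\tau=0$ and locked rotors, the motion is a geodesic flow on the compact manifold $P$. The map $L$ is a conserved submersion, so the Liouville volume induces an invariant smooth volume on $Z_L$. Energy sublevel sets are invariant and have finite volume. By Poincaré's recurrence theorem, recurrent points are dense.

It remains to check the LARC. Since $\mathcal M$ is invertible, the input fields generate all $\partial/\partial\dot\eta_j$. Modulo these, the drift is $\sum\dot\eta_jX_j+Y$. Brackets with $\partial/\partial\dot\eta_j$ give each $X_j$, and hence $Y$. For a reorienting arm this proves the LARC.

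In the planar case, let the links have masses $m_j$, lengths $d_j$ and unit directions $t_j$. The second moment tensor about the center of mass is a constant plus

$$\mu_1t_1t_1^T+\mu_2t_2t_2^T+\mu_{12}(t_1t_2^T+t_2t_1^T),\qquad \mu_{12}=\frac{m_2d_1d_2}{2}\Big(1-\frac{m_1/2+m_2}{m}\Big)>0,$$

with constants $\mu_1,\mu_2$. Thus $I_{22}=\mathrm{const}+2\mu_{12}\cos\eta_2$. Turning the shoulder is the same as turning the whole vehicle and turning the base back. Hence $\sigma_1=1-I_b/I_{22}$, where $I_b$ is the pitch inertia of the base. Also, $\sigma_2$ does not depend on $\eta_1$. So $[X_1,X_2]=(\partial_2\sigma_1)V_{e_2}$, which is nonzero when $\sin\eta_2\neq0$.

The block of $I$ on $e_2^\perp$ is not identically scalar, because its traceless part contains the harmonic $2\eta_1+\eta_2$ with a coefficient proportional to $\mu_{12}$. Choose a shape where this block is not scalar and $\sin\eta_2\ne0$. Let $D$ be the traceless part of the corresponding block of $I^{-1}$, extended by $De_2=0$. It is invertible on $e_2^\perp$ and anticommutes with $S(e_2)$. The fields $[V_{e_2},Y]$ and $[V_{e_2},[V_{e_2},Y]]$ therefore have body angular velocities

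$$2e_2\times D\Pi\qquad\text{and}\qquad-4D\Pi .$$

These span $e_2^\perp$, since $\Pi\not\parallel e_2$. So the LARC holds at this shape. Every orbit in $Z_L$ meets this shape, so it holds throughout $Z_L$.

*Step 2: rotor pulses change $L$.* Fix a rotor $i$ and a shape $\eta_0$, and put $(\hat a,\hat b)=(a_i,b_i)/|b_i|$ at $\eta_0$. A *pulse* of size $\epsilon$ starts at a posture $(R,\eta_0)$ with $\dot\eta=0$ and $\Omega=0$. With $\tau=0$, it ramps $\Omega_i$ up and back to zero at rate $\bar u$, so that $|b_i(\eta_0)|\int\Omega_i^2dt=\epsilon$. Its duration tends to zero with $\epsilon$. Locally uniformly in $L$, it therefore changes $L$ by $\epsilon R\hat b+o(\epsilon)$ and has impulse $\epsilon R\hat a+o(\epsilon)$.

In the planar case $\hat b\cdot e_3\neq0$. On the circle of attitudes with a prescribed $R\hat b$, at most two then have $Re_2\parallel L$. We avoid those, so that small pulses start and end in $Z=\bigcup_{L\ne0}Z_L$.

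Fix $L_*\ne0$ and six such attitudes with $R\hat b=\pm e_j$. For small $\xi\in\mathbb R^3$, apply three pulses of sizes $|\xi_j|$ in the directions $\operatorname{sign}(\xi_j)e_j$, joined by Step 1. They take a momentum $L$ near $L_*$ to $\psi(\xi)=L+\xi+o(|\xi|)$, with $\psi$ continuous. For $L,L'$ near $L_*$, the map $\xi\mapsto\xi+L'-\psi(\xi)$ sends the ball $|\xi|\le2|L'-L|$ into itself. A fixed point steers $Z_L$ to $Z_{L'}$, with total impulse $O(|L'-L|)$. Since $\mathbb R^3\setminus\{0\}$ is connected, any two states of $Z$ can be joined.

*Step 3: entering $Z$.* From any state, first stop the rotors. If the result is not in $Z$, briefly ramp rotor $i$ up and down from that state.

If $L$ was zero, the final $\Pi$ is $(b_i+o(1))\int\Omega_i^2dt$, and the state is in $Z$. Otherwise the AM is planar and $\Pi=\Pi_2e_2\ne0$. The component of $\Pi$ normal to $e_2$ obeys

$$\dot\Pi_\perp=-\Omega_i\Pi_2\,e_2\times I^{-1}H_i+O(|\Pi_\perp|+\Omega_i^2).$$

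Here $e_2\times I^{-1}H_i\neq0$, because $H_i$ is a nonzero multiple of $e_3$. For a short ramp the first term dominates, and the state again ends in $Z$. The same argument in backward time shows that every state can be reached from $Z$. This proves global controllability.

*Step 4: positive lift.* Under the last hypothesis we can choose $i,\eta_0$ with $\hat a\not\parallel\hat b$. Apply two pulses of size $\epsilon$, at attitudes with $R\hat b+R'\hat b=0$ and $R\hat a+R'\hat a\ne0$. Remove the $o(\epsilon)$ change of $L$ by Step 2, and close the loop by Step 1. Its impulse is $\epsilon(R\hat a+R'\hat a)+o(\epsilon)\ne0$. ∎

### 5.4 Global Controllability

We now show that a reorienting arm closes the gap in (7). It can hold the vehicle near any posture while $L$ absorbs the unbalanced moment, which a later posture then removes.

**Definition:** A **schedule** on $[0,T]$ consists of a list of postures $q_1,\dots,q_M$, held in turn for positive dwell times, and a Lipschitz rotor profile $\Omega(t)\in\mathcal B$. Its wrench $w_s(t)$ is $w$ evaluated at the scheduled posture and speeds.

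**Lemma 7.** *Let the arm be reorienting, and let $O\subset P$ be open and connected. Fix a list of postures in $O$, an initial state with posture in $O$, a final posture $q^f\in O$ and a final joint rate. There are a constant $C\ge1$ and a closed coordinate ball $\mathcal D'$ about $q^f$ with the following property.*

*Take a schedule with this list whose rotor profile starts at the initial speeds. Take an integer $N\ge C(1+T)T$, and $\delta>0$ such that every dwell time is at least $4N\delta$. For each $q'\in\mathcal D'$ there is a trajectory from the initial state, with this rotor profile, posture in $O$ and the given final joint rate, such that*

$$\int_0^T|w-w_s|\,dt\le C\Big(\frac{(1+T)T^2}{N}+N\delta\Big),\qquad |q(T)-q'|\le C(1+T)\delta,\qquad |\tau|\le C\big(\delta^{-2}+\|u\|_\infty\big).$$

*For fixed $T,N,\delta$, its final state is continuous in $q'$, the dwell times, and the rotor profile in the uniform norm.*

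**Proof.** We prescribe a Lipschitz $\dot\eta$ and recover $\tau$ from (5). Implied constants depend only on the fixed data. Whatever the joints do, (4) gives $|L|=O(1+T)$, and hence $|Y|=O(1+T)$.

Consider the finitely many ordered pairs $(q^a,q^b)$, equal pairs included, drawn from the list and the two end postures. Apply Theorem 1 on $O$. By the implicit function theorem, the flow times can be chosen smoothly in the endpoints $(q,\tilde q)$ near $(q^a,q^b)$. Running each flow with a bump function gives a joint rate $v_{q,\tilde q}$ on $[0,1]$. It is smooth in all arguments and vanishes at both ends. It steers $\dot q=\sum v_jX_j$ from $q$ to $\tilde q$ inside a fixed compact subset of $O$.

A *jump* to $\tilde q$ at time $t'$ applies

$$\dot\eta(t)=\delta^{-1}v_{q(t'),\tilde q}\big((t-t')/\delta\big)$$

for a time $\delta$. In rescaled time the drift in (2) is $\delta Y$. By Gronwall's inequality, the jump stays within $O((1+T)\delta)$ of its driftless path.

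Cut each dwell interval into $N$ equal pieces, whose lengths lie between $4\delta$ and $T/N$. Start each piece with a jump to the scheduled posture, and then keep $\dot\eta=0$. Before the first jump, bring $\dot\eta$ linearly to zero in time $\delta$. Spend the last $2\delta$ on a jump to $q'$ and a linear ramp to the final joint rate.

Outside the jumps and the two ramps, the posture is within $O((1+T)T/N)$ of the scheduled one. This is small when $C$ is large. By induction, every jump starts where its steering law is defined, and the posture stays in $O$. The jumps and ramps last $O(N\delta)$ in total, which gives the first estimate. The last jump and ramp give the second. The third follows from (5), since $\ddot\eta=O(\delta^{-2})$, $\dot\eta=O(\delta^{-1})$ and $1+T\le\delta^{-1}$. Finally, the trajectory is built from a fixed number of flows of (2) and (4), each continuous in its data. ∎

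**Theorem 8.** *Let the arm be reorienting, and fix $\bar u\in(0,\infty]$. For each $\bar\tau\in(0,\infty]$, the AM is globally controllable if and only if $mg<\Lambda_{\bar\tau}$. There is a constant $C_*$, independent of $g$ and $\bar\tau$, such that*

$$\Lambda-C_*\bar\tau^{-1/6}\le\Lambda_{\bar\tau}\le\Lambda. \tag{8}$$

*Consequently, the following are equivalent:*

1. *$mg<\Lambda$.*
2. *The AM is globally controllable for some finite $\bar\tau$.*
3. *The AM is globally controllable for $\bar\tau=\infty$.*

**Proof.** By Theorems 5 and 6 and inequality (7), only the lower bound in (8) remains. We may assume $\Lambda>0$ and $\bar u<\infty$.

The set $C_P$ is compact. By Lemma 4, it contains $(\Lambda e_3,0)$ and has $0$ in its interior. Choose finitely many wrenches $w_j=w(q_j,\Omega^{(j)})$ whose convex hull has both properties. Let $\theta_j^*$ be convex weights representing $(\Lambda e_3,0)$. For some $\rho,\theta_0>0$, there are also convex weights $\theta_j(\xi)\ge\theta_0$, affine in $\xi\in\mathbb R^3$, that represent $(0,\xi)$ for $|\xi|\le\rho$.

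For $T\ge K\ge1$, hold $(q_j,\Omega^{(j)})$ for the time $(T-K)\theta_j^*+K\theta_j(\xi)$. The wrench then integrates to

$$\big((T-K)\Lambda e_3,\ K\xi\big). \tag{9}$$

Replace the discontinuities of $\Omega$ by linear ramps of duration $|\bar\Omega|/\bar u$, starting and ending at $\Omega=0$. For large $K$ the ramps fit, and all dwell times are at least 4. The ramps change (9) by an amount bounded independently of $K$, $T$ and $\xi$.

Apply Lemma 7 from a rest state, with $q^f$ its posture and zero final joint rate. Take

$$N=\lceil C(1+T)T^2\rceil,\qquad\delta=1/N .$$

The true value of $\int_0^Tw\,dt=(J,L(T))$ then differs from (9) by at most a constant $C_1$, independent of $K$ and $T$. Fix a large $K\ge C_1/\rho$. For all large $T$, the continuous map

$$(\xi,q')\mapsto\big(\xi-L(T)/K,\ \ q^f+q'-q(T)\big)$$

sends $\{|\xi|\le\rho\}\times\mathcal D'$ into itself. At a fixed point, $L(T)=0$ and $q(T)=q^f$, so the trajectory is a loop. It satisfies

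$$|J|/T\ge\Lambda-(K\Lambda+C_1)/T,\qquad|\tau|=O(T^6).$$

This proves (8) for large $\bar\tau$. Since $\Lambda_{\bar\tau}\ge0$, enlarging $C_*$ covers the remaining values. ∎

**Corollary 9.** *Let all rotors share a thrust direction at every shape. Let $\bar f=\sum c_i\bar\Omega_i^2$ and $\bar\kappa=\sum\kappa_ic_i\bar\Omega_i^2/\bar f$. Let $d$ be the largest distance, over all shapes, from the center of mass to the line of action of the full thrust.*

1. *If $\bar\kappa=0$, then $\Lambda=\bar f$, wherever the rotors are placed. Otherwise $\bar fd/\sqrt{d^2+\bar\kappa^2}\le\Lambda\le\bar f$.*
2. *An AM with one rotor and a reorienting arm is globally controllable for some finite $\bar\tau$ if and only if $mg<\bar fd/\sqrt{d^2+\kappa_1^2}$.*
3. *For any $\bar\tau,\bar u>0$, a balanced planar two-link AM is globally controllable if and only if $mg<\bar f$.*
4. *Any planar two-link AM, even with one rotor, is globally controllable once $(\bar\Omega,\bar\tau,\bar u)$ is replaced by $(s\bar\Omega,s^2\bar\tau,s^2\bar u)$ with $s$ large enough.*

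**Proof.** Taking $\lambda=0$ gives $\Lambda\le\bar f$. At full speed,

$$\max_\eta|a-\lambda b|^2=\bar f^2\big((1-\lambda\bar\kappa)^2+\lambda^2d^2\big).$$

Minimizing over $\lambda$ gives claim 1. For one rotor, full speed attains the maximum in (1), so Theorem 8 gives claim 2.

For claim 3, align both links with the body axis $e_3$ and run all rotors at full speed, with $\omega=0$ and $\dot\eta=0$. Then $b=0$, and the joint forces act along the links. This is an internal equilibrium with $\tau=0$, so $\Lambda_{\bar\tau}=\bar f$. Theorems 5 and 6 now apply.

For claim 4, the planar arm moves the center of mass along $e_1$, so Theorem 6 gives $\Lambda_{\bar\tau}>0$. By the time scaling of Section 4.2, the stated replacement multiplies the sustained lift by $s^2$. Theorems 5 and 6 apply again. ∎

For example, one rotor with $d=10|\kappa_1|$ has $\Lambda>0.995\,\bar f$.

Some hypothesis on the arm is needed in Theorem 8. Let the only link be an axisymmetric wheel on a principal axis through the center of mass, and put two identical counter-rotating rotors on that axis. Then $\Lambda=\bar f$. Yet if the vehicle starts at rest with this axis vertical, the axis stays vertical.

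### 5.5 Reachable Sets and Small-Time Controllability

Let $O\subset P$ be an open connected set of allowed postures. It may encode joint limits, tilt limits or self-collision constraints. Write $y=(x,p,L)$ and $w_0=(mge_3,0)$. Let $E_T(y_0)$ be the set reached from $y_0$ at time $T$ by the linear system

$$\dot x=p/m,\qquad(\dot p,\dot L)=w-w_0,\qquad w(t)\in\overline{C_O}. \tag{10}$$

**Theorem 10.** *Let the arm be reorienting and $\bar\tau=\bar u=\infty$. Fix $T>0$ and an initial state with $y=y_0$ and posture in $O$. Let $\mathcal R_T$ be the set of states $(y,q,\dot\eta,\Omega)$ reached at time $T$ with the posture kept in $O$. Then*

$$\operatorname{int}E_T(y_0)\times O\times\mathbb R^n\times\mathcal B\ \subset\ \mathcal R_T\ \subset\ E_T(y_0)\times O\times\mathbb R^n\times\mathcal B .$$

**Proof.** The second inclusion follows from (4). For the first, take a target with $y_1\in\operatorname{int}E_T(y_0)$ and posture $q^f$.

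Step functions with values in $C_O$ are $L^1$-dense among the inputs of (10). So the endpoints of ten of them span a simplex containing a closed ball $\mathcal D$, of some radius $\rho$, about $y_1$. Their values are convex combinations of finitely many wrenches $w_j=w(q_j,\Omega^{(j)})$ with $q_j\in O$. Barycentric interpolation gives convex weights $\theta_j(t,\xi)$, affine in $\xi\in\mathcal D$, that steer (10) exactly to $\xi$.

We modify these inputs in three ways.

- Mix in a small multiple of the uniform weights, so that all weights are positive.
- Cut $[0,T]$ into short intervals. On each, hold the pairs $(q_j,\Omega^{(j)})$ in turn for the times $\int\theta_j\,dt$.
- Replace the discontinuities of $\Omega$ by short ramps, and match the initial and final speeds.

Each change moves the endpoint arbitrarily little, uniformly in $\xi$. We obtain schedules with a common list of postures, continuous in $\xi$, whose wrenches steer (10) to within $\rho/2$ of $\xi$.

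Apply Lemma 7 with $\delta=N^{-2}$ and $N$ large. The map

$$(\xi,q')\mapsto\big(y_1+\xi-y(T),\ \ q^f+q'-q(T)\big)$$

sends $\mathcal D\times\mathcal D'$ into itself, and a fixed point reaches the target. ∎

**Corollary 11.** *Let the arm be reorienting, let $\bar\tau=\bar u=\infty$, and confine the posture to $O$. The following are equivalent:*

1. *$w_0\in\operatorname{int}C_O$.*
2. *Any two states can be joined.*
3. *From each state with $p=0$, and for each $T>0$, the set $\mathcal R_T$ is a neighborhood of that state.*

*For $O=SO(3)\times U$, these conditions are equivalent to $mg<\Lambda(U)$. They also hold whenever $O$ contains a posture at which the AM can hover with no rotor at full speed.*

**Proof.** If condition 1 fails, a separating covector gives a nonzero linear function of $(p,L)$ that never increases. Conditions 2 and 3 then fail. If it holds, time scaling in (10) shows that $E_T(y_0)$ contains

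$$(x_0+Tp_0/m,\ p_0,\ L_0)+\operatorname{diag}(T^2,T,T)\,\mathcal N$$

for a fixed open neighborhood $\mathcal N$ of zero. This set contains any given point for large $T$, and it contains $y_0$ for every $T$ when $p_0=0$. Theorem 10 gives conditions 2 and 3. The case $O=SO(3)\times U$ is Lemma 4.

Finally, let $w(q_0,\Omega^0)=w_0$ with all $\Omega_i^0<\bar\Omega_i$. Suppose a covector $(\alpha,\beta)$ attains its maximum over $C_O$ at $w_0$. Scaling $\Omega^0$ up and down gives $\alpha\cdot e_3=0$, and varying $R$ gives $\alpha\times e_3=0$. So $\alpha=0$ and the maximum is zero. Some rotor $i$ is turning. Varying its speed both ways gives $\beta\cdot Rb_i=0$ for all $R$ near $R_0$, so $\beta=0$. Hence $w_0$ is interior. ∎

Condition 3 is a small-time property that has no singular arm configurations. It is weaker than the notion used by Wei, Burkhardt and Burdick (2021), since joint rates and rotor speeds need not stay near their initial values.

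## 6. Conclusion

For an ideal aerial manipulator with a reorienting arm and sufficiently strong joints, global controllability reduces to one inequality, $mg<\Lambda$. The rotor count, layout and tilt matter only through (1), and the screw momentum in (6) is the only obstruction. Neither hover nor full moment authority is required.

The result is a fundamental limit rather than a controller. Its maneuvers may use very fast joint motions, and the exponent in (8) is not claimed to be optimal. For planar two-link vehicles that are not balanced, we have shown that a positive threshold exists but have not computed it. Finding $\Lambda_{\bar\tau}$ at realistic torques, and including joint friction and airframe drag, remain open.
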